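# ON THE NEARLY OPTIMAL SOLUTION OF POSITIVE DEFINITE LINEAR SYSTEMS IN FRACTIONAL AND OTHER SPECTRAL NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask in which norms a symmetric positive definite system $Ax=b$ can be solved from $b,Ab,\dots,A^kb$ almost as quickly without knowing the class of $A$ as with this knowledge. For the error $\|A^p(x-A^{-1}b)\|$ this was known to be possible when $2p$ is a positive integer. For every real $p\ge 1/2$ we construct one algorithm which, given $\varepsilon$, reaches relative error $\sqrt2\,\varepsilon$ at most $\lceil p\rceil$ steps after the best algorithm for any orthogonally invariant class reaches $\varepsilon$. If $2p$ is not an integer, no smaller constant works for all $\varepsilon$. For these $p$, an algorithm which is not given $\varepsilon$ must lose a power of the condition number against the best Krylov approximation, and we find the exponent. Among all norms $(g(A)v,v)^{1/2}$ with nondecreasing doubling $g$, we characterize those for which a constant loss of accuracy and boundedly many extra steps suffice. Algorithms are deterministic, the dimension is unrestricted, and an accuracy counts as reached only if it is kept at all later steps.

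## 1. INTRODUCTION

The conjugate gradient and minimal residual algorithms need no a priori information about the spectrum of $A$. Traub and Woźniakowski [80] showed that such information would hardly help. Let $\alpha=A^{-1}b$, and measure the error of $x$ by

$$\|A^p(x-\alpha)\|/\|A^p\alpha\|.$$

Suppose that $A$ lies in an orthogonally invariant class $F$ of symmetric matrices, and that $k$ steps supply the vectors $b,Ab,\dots,A^kb$. If $2p$ is a positive integer, their generalized minimal residual algorithm, which ignores $F$, needs at most $\lceil p\rceil$ more steps than any algorithm designed for $F$. This holds for each individual matrix of $F$.

For positive definite matrices their lower bound (Theorem 7.1) is valid for every real $p\ge0$. Their algorithm (Theorem 7.2) is confined to half-integers, because for other $p$ the inner products which define the best approximation cannot be computed from the information. This raises the question studied here. *For which error criteria is a single algorithm nearly optimal on all orthogonally invariant classes of positive definite matrices?*

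Our main result is that every real $p\ge1/2$ has this property. We define a *threshold algorithm*, which uses the required accuracy $\varepsilon$ and nothing about $F$. It has error less than $\sqrt2\,\varepsilon$ at most $\lceil p\rceil$ steps after any algorithm designed for $F$ can guarantee error less than $\varepsilon$. The condition number does not enter. If $2p$ is not an integer, no factor below $\sqrt{2-\varepsilon^2}$ is possible with any fixed number of extra steps.

We next consider all norms $(g(A)v,v)^{1/2}$ with $g$ nondecreasing and $g(2\lambda)/g(\lambda)$ bounded. A constant loss of accuracy and boundedly many extra steps suffice if and only if $g$ is, within constant factors, a finite sum

$$\lambda\psi_1(\lambda)+\lambda^2\psi_2(\lambda)+\dots+\lambda^q\psi_q(\lambda)$$

with nonnegative concave $\psi_m$. Among powers, the dividing line is therefore $p=1/2$.

The use of $\varepsilon$ is essential. Let $p>1/2$, let $\theta>0$ be the fractional part of $2p$, and let the spectrum lie in $[1,M]$. Suppose that one vector must be within a factor $R$ of the best approximation from a Krylov space of fixed dimension $d$, whatever the error of that approximation is. If a fixed number $k\ge d+\lfloor p\rfloor$ of steps is allowed, then for large $M$ the least possible $R$ has order

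$$M^{\gamma},\qquad \gamma=\frac{\theta(1-\theta)}{4\min(p,1)} .$$

We mention the closest later work. Ashby, Manteuffel and Saylor [90] discuss the inner products in which exact minimization is computable. Amsel et al. [24] and Chen and Persson [26] compare Lanczos approximations with the best Krylov approximation. For the conjugate gradient algorithm, Theorem 5 of Chen and Persson gives the factor $(M^{p-1/2}+M^{1/2-p})/2$. Thus for $p=3/4$ their bound has order $M^{1/4}$, the best order without $\varepsilon$ is $M^{1/12}$, and with $\varepsilon$ we obtain $\sqrt2$. We know of no earlier factor independent of $M$ for a noninteger $2p$. Chou [87] and Dereziński, Epperly and Meyer [26] study a different question, whether other matrix-vector products are more useful than $A^ib$.

Several of our tools are standard. The reflection in Lemma 2.1 is that of Traub and Woźniakowski. The sign of the Gauss remainder in Lemma 4.1 is classical; see Golub and Meurant [10]. Lemma 4.2 involves a nonnegative expansion of one orthogonal polynomial in terms of others, a subject studied under different hypotheses by Wilson [70] and Micchelli [78]. Our lower bounds use measures with matching moments, as do Chewi et al. [24] and Dereziński, Epperly and Meyer.

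We assume exact arithmetic. The lower bounds concern deterministic algorithms using the information above, with no restriction on the dimension. We count steps until the approximations become accurate and stay accurate; see Remark 2.1.

Section 2 gives the definitions. The threshold algorithm is defined in Section 3 and analyzed in Section 4. Section 5 constructs matrices which share their information. We use these in Section 6 to characterize the criteria and in Section 7 to show that $\sqrt2$ is sharp. Section 8 treats algorithms independent of $\varepsilon$, and Section 9 lists open problems.

## 2. BASIC CONCEPTS

All matrices $A$ are real, symmetric and positive definite, $\|b\|=1$, and $\alpha=A^{-1}b$. A *criterion* is a nondecreasing function $g:(0,\infty)\to(0,\infty)$ which is doubling, that is,

$$g(2\lambda)\le Dg(\lambda),\qquad\forall\lambda>0, \tag{2.1}$$

for some constant $D$. Put

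$$\operatorname{err}(A,x)=\|g(A)^{1/2}(x-\alpha)\|\,/\,\|g(A)^{1/2}\alpha\| . \tag{2.2}$$

A vector $x$ is an *$\varepsilon$-approximation* for $A$ if $\operatorname{err}(A,x)<\varepsilon$. The criteria of Traub and Woźniakowski are $g(\lambda)=\lambda^{2p}$.

The information after $k$ steps is $y_k=N_k(A,b)=[b,Ab,\dots,A^kb]$. An *algorithm* $\phi$ is a sequence of mappings $\phi_k$, defined for all dimensions, which produce the vectors $x_k=\phi_k(y_k)$.

A class $F$ of $n\times n$ matrices is *orthogonally invariant* if $UAU^T\in F$ whenever $A\in F$ and $U$ is orthogonal. For $A\in F$ let

$$V(y_k)=\{\tilde A\in F: N_k(\tilde A,b)=y_k\}.$$

The *matrix index* $k(\phi,A,\varepsilon)$ is the least $k$ such that, for every $j\ge k$, the vector $x_j$ is an $\varepsilon$-approximation for all matrices of $V(y_j)$. The *optimal matrix index* is $k(A,\varepsilon)=\min_\phi k(\phi,A,\varepsilon)$. Both depend on $F$ and $b$.

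**Remark 2.1**

Traub and Woźniakowski require accuracy only for $j=k$. The optimal index is the same under both definitions, since an algorithm may repeat its answer. Our upper bounds therefore hold under their definition as well. Our lower bounds on indices use the present definition, which gives no credit for cycling through guesses. ∎

We call $\phi$ *$(C,c)$-universal for $\varepsilon$* if

$$k(\phi,A,C\varepsilon)\le k(A,\varepsilon)+c \tag{2.3}$$

for all $n$ and $b$, all orthogonally invariant $F$, and all $A\in F$. For $C=1$ and small $c$ this is almost strong optimality on all these classes at once. A criterion is *admissible* if there are $C$ and $c$ such that for every $\varepsilon\in(0,1]$ some algorithm is $(C,c)$-universal.

Let $\mu$ be the spectral measure of $(A,b)$, so that $(f(A)b,b)=\int f\,d\mu$. The information $y_k$ determines its moments of orders $0,\dots,2k$. Let $\Pi_d$ be the set of real polynomials $r$ of degree at most $d$ with $r(0)=1$. As $r$ runs over $\Pi_d$, the vector $x(r)=\alpha-r(A)\alpha$ runs over

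$$\mathcal K_d=\operatorname{lin}(b,Ab,\dots,A^{d-1}b),$$

and it is determined by $r$ and $y_{d-1}$. Define

$$E(f,h)=\int f(\lambda)h(\lambda)g(\lambda)\lambda^{-2}\,d\mu(\lambda). \tag{2.4}$$

We write $E(f)$ for $E(f,f)$, and likewise for other forms. Then $\operatorname{err}(A,x(r))^2=E(r)/E(1)$.

We use the following facts from Szegő [75], Chapter III. A positive measure on $(0,\infty)$ with finitely many, and at least $d$, atoms has orthogonal polynomials of degrees $0,\dots,d$. Their zeros are simple and lie in the convex hull of the support. The zeros for consecutive degrees interlace. The *$d$-point Gauss rule* is the positive measure on the zeros of the polynomial of degree $d$ which has the same moments of orders $0,\dots,2d-1$. It is determined by these moments.

**Lemma 2.1**

Let $P$ be the orthogonal projection onto $\mathcal K_{k+1}$, and let $U=2P-I$. Then $(UAU,b)$ has the same information $y_k$ and the same spectral measure as $(A,b)$, and

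$$\operatorname{err}(A,Px)\le\max\{\operatorname{err}(A,x),\operatorname{err}(UAU,x)\}.$$

In particular, if $F$ is orthogonally invariant and $x$ is an $\varepsilon$-approximation for all of $V(y_k)$, then so is $Px$. ∎

**Proof**

The matrix $U$ is symmetric and orthogonal, and it fixes $b,\dots,A^kb$. This gives the first assertion and the identity $\operatorname{err}(UAU,x)=\operatorname{err}(A,Ux)$. Now use $Px=(x+Ux)/2$ and the convexity of the norm. ∎

## 3. THRESHOLD ALGORITHM

We say that a criterion is of *Stieltjes type of order $q$* if

$$g(\lambda)=\sum_{m=1}^q\lambda^{m+1}\int_{[0,\infty)}\frac{d\tau_m(t)}{\lambda+t}, \tag{3.1}$$

where the $\tau_m$ are nonnegative measures, not all zero, with $\int(1+t)^{-1}d\tau_m<\infty$.

**Example 3.1**

Let $p\ge1/2$, $q=\lfloor2p\rfloor$ and $\theta=2p-q$. Then $\lambda^{2p}$ has the form (3.1) with the single term $m=q$. For $\theta=0$ take the unit mass at zero. For $\theta>0$ take

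$$d\tau_q(t)=\pi^{-1}\sin(\pi\theta)\,t^{\theta-1}dt .$$

Finite positive combinations of such powers are also of Stieltjes type, and so is $\lambda\ln(1+\lambda)$. ∎

At step $k$ set $d=k+1-\lceil q/2\rceil$, so that $d\le k$. If $d<1$, put $x_k=0$. If $b,\dots,A^db$ are linearly dependent, then $y_k$ determines $\alpha$, and we put $x_k=\alpha$.

In the remaining case $\mu$ has more than $d$ atoms. Let $G_m$ be the $d$-point Gauss rule of $\lambda^{m-1}\mu$, for $m=1,\dots,q$. These rules are determined by $y_k$, since $2d+q-2\le2k$. Our computable substitute for $E$ is

$$Q(f,h)=\sum_{m=1}^q\iint\frac{f(\lambda)h(\lambda)}{\lambda+t}\,dG_m(\lambda)\,d\tau_m(t). \tag{3.2}$$

This is the integral of $fh$ against a positive measure with at least $d$ atoms in $(0,\infty)$. Let $P_0,\dots,P_d$ be its orthogonal polynomials, normalized by $P_i(0)=1$. Then $Q(P_i)>0$ for $i<d$, whereas $Q(P_d)$ may vanish.

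For $\eta>0$ define successively

$$a_i=\min\Big\{\frac{\eta}{Q(P_i)},\ 1-\sum_{j<i}a_j\Big\}\quad(0\le i<d),\qquad a_d=1-\sum_{j<d}a_j, \tag{3.3}$$

and let $r_\eta=\sum_{i=0}^da_iP_i\in\Pi_d$. The *threshold algorithm* $\phi^{th}$ produces

$$x_k=x(r_\eta)\qquad\text{with}\quad\eta=\varepsilon^2Q(1). \tag{3.4}$$

**Remark 3.1**

For $j<d$ the minimum of $Q$ on $\Pi_j$ is $(\sum_{i\le j}1/Q(P_i))^{-1}$. If this is at most $\eta$, then $r_\eta$ has degree at most $j$. Thus the algorithm does not minimize the estimated error $Q$. It reduces $Q$ only as far as required, and uses low degrees first. ∎

**Remark 3.2**

The moments can be represented by the Lanczos coefficients, and $x_k$ is a combination of $d$ Lanczos vectors. Apart from the $k$ matrix-vector products, the algorithm therefore needs $O(kn)$ operations and a scalar computation independent of $n$. ∎

## 4. OPTIMALITY OF THE THRESHOLD ALGORITHM

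In the next two lemmas $g$ has the form (3.1), $d\ge1$, and $\mu$ has more than $d$ atoms. We first show that the unknown part of the error depends only on the values of the polynomial on the nonpositive axis.

**Lemma 4.1**

There is a nonnegative measure $\sigma$ on $[0,\infty)$ such that, for polynomials of degree at most $d$,

$$E=Q+S,\qquad S(f,h)=\int f(-t)h(-t)\,d\sigma(t). \tag{4.1}$$

∎

**Proof**

Let $\omega=\lambda^{m-1}\mu$ and $t\ge0$. If $\deg f\le2d$, then $(f(\lambda)-f(-t))/(\lambda+t)$ is a polynomial of degree at most $2d-1$. Hence

$$\int\frac{f(\lambda)}{\lambda+t}\,d(\omega-G_m)=f(-t)\Delta_m(t),\qquad\Delta_m(t)=\int\frac{d(\omega-G_m)}{\lambda+t}. \tag{4.2}$$

Taking for $f$ the square of the polynomial of degree $d$ which vanishes at the nodes of $G_m$, we get $\Delta_m(t)\ge0$. The left side of (4.2) is $O((1+t)^{-1})$, so we may integrate against $\tau_m$. Summation gives (4.1) with $d\sigma=\sum_m\Delta_m\,d\tau_m$. ∎

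Let $r^*$ minimize $E$ on $\Pi_d$, and let $e=E(r^*)$. The polynomial $r^*$ is in general unknown. Nevertheless it majorizes $r_\eta$ wherever $\sigma$ can have mass.

**Lemma 4.2**

If $\eta>0$ and $\eta\ge e-S(1)$, then

$$Q(r_\eta)\le\eta,\qquad 1\le r_\eta(-t)\le r^*(-t),\quad\forall t\ge0. \tag{4.3}$$

Consequently $E(r_\eta)\le\eta+e$. ∎

**Proof**

By minimality, $E(r^*,f)=0$ if $\deg f\le d$ and $f(0)=0$. Therefore

$$E(r^*,P_i)=e,\qquad i=0,\dots,d, \tag{4.4}$$

and $r^*$ is the orthogonal polynomial of degree $d$ for the measure $g(\lambda)\lambda^{-1}\mu$. So $r^*$ has $d$ positive zeros, and $r^*(-t)\ge1$.

We have $P_i(-t)=\prod(1+t/z)$, the product being over the zeros $z$ of $P_i$. By interlacing, the $j$-th smallest zero of $P_{i+1}$ is smaller than the $j$-th smallest zero of $P_i$. Thus

$$1=P_0(-t)\le P_1(-t)\le\dots\le P_d(-t). \tag{4.5}$$

Write $r^*=\sum a_i^*P_i$. Then $\sum a_i^*=1$. From (4.1) and (4.4),

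$$a_i^*Q(P_i)=Q(r^*,P_i)=e-S(r^*,P_i). \tag{4.6}$$

By (4.5) the right side is nonincreasing in $i$, and it is at most $e-S(1)\le\eta$. The leading coefficients of $r^*$ and $P_d$ both have the sign $(-1)^d$, so $a_d^*>0$. Hence (4.6) is nonnegative for $i=d$, and therefore for all $i$. We conclude that

$$a_i^*\ge0,\qquad a_i^*Q(P_i)\le\eta,\qquad i=0,\dots,d. \tag{4.7}$$

Let $s_j=\sum_{i\le j}a_i$ and $s_j^*=\sum_{i\le j}a_i^*$. For $j<d$, (3.3) and (4.7) give

$$s_j=\min\Big\{1,\ \sum_{i\le j}\frac{\eta}{Q(P_i)}\Big\}\ge s_j^* .$$

Summation by parts yields

$$r^*(-t)-r_\eta(-t)=\sum_{j<d}(s_j-s_j^*)\big(P_{j+1}(-t)-P_j(-t)\big)\ge0 .$$

Also $r_\eta(-t)\ge1$, because the $a_i$ are nonnegative and sum to one.

Since $s_{d-1}\ge s_{d-1}^*$, we have $a_d\le a_d^*$. Thus $a_iQ(P_i)\le\eta$ for all $i\le d$, and

$$Q(r_\eta)=\sum a_i^2Q(P_i)\le\eta .$$

This proves (4.3). Finally, $S(r_\eta)\le S(r^*)\le e$. ∎

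The main result now follows.

**Theorem 4.1**

Let $g$ be of Stieltjes type of order $q$, and let $\varepsilon\in(0,1]$. If $\mathcal K_{j+1}$ contains an $\varepsilon$-approximation for $A$, then the threshold algorithm satisfies

$$\operatorname{err}(A,x_k)<\sqrt2\,\varepsilon,\qquad\forall k\ge j+\lceil q/2\rceil .$$

The algorithm is $(\sqrt2,\lceil q/2\rceil)$-universal for $\varepsilon$. ∎

**Proof**

For such $k$ we have $d\ge j+1$. If $\mu$ has at most $d$ atoms, then $x_k=\alpha$. Otherwise $e<\varepsilon^2E(1)$, and so

$$e-S(1)<\varepsilon^2Q(1)-(1-\varepsilon^2)S(1)\le\eta .$$

Lemma 4.2 gives $E(r_\eta)\le\varepsilon^2Q(1)+e<2\varepsilon^2E(1)$.

Now let $F$ be orthogonally invariant and $j=k(A,\varepsilon)$. By Lemma 2.1, $\mathcal K_{j+1}$ contains an $\varepsilon$-approximation for every matrix of $V(y_j)$. Apply the first assertion to each matrix of $V(y_k)\subset V(y_j)$. ∎

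Since $\lceil\lfloor2p\rfloor/2\rceil\le\lceil p\rceil$, Example 3.1 gives

**Corollary 4.1**

Let $g(\lambda)=\lambda^{2p}$ with real $p\ge1/2$, and let $\varepsilon\in(0,1]$. For every orthogonally invariant class $F$ of symmetric positive definite matrices,

$$k(\phi^{th},A,\sqrt2\,\varepsilon)\le k(A,\varepsilon)+\lceil p\rceil,\qquad\forall A\in F .$$

∎

## 5. MATRICES WITH THE SAME INFORMATION

Our lower bounds rest on one construction. Groups of very small and very large eigenvalues can change most moments at will, while contributing little to the error of a polynomial of low degree.

Fix integers $K\ge1$ and $m\ge1$. We describe a system by a finitely supported positive measure $\omega$ on $(0,\infty)$ proportional to $\lambda^{m-1}\mu$, and put

$$E_\omega(r)=\int r^2g(\lambda)\lambda^{-m-1}d\omega,\qquad J=\{1-m,\dots,2K+1-m\}.$$

Suppose that $\omega_1$ and $\omega_2$ have equal moments of all orders in $J$. After a common normalization, the measures $\lambda^{1-m}\omega_i$ are the spectral measures of two diagonal systems. By repeating eigenvalues we give the systems the same dimension. The Gram matrices of their first $K+1$ Krylov vectors coincide. Hence an orthogonal transformation of the second system produces matrices $A_1,A_2$ and one vector $b$ with

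$$N_K(A_1,b)=N_K(A_2,b). \tag{5.1}$$

Let $\delta_z$ be the unit mass at $z$, and let $\upsilon_s=\delta_s+\delta_{2s}+\dots+\delta_{(2K+1)s}$. Since $2K+1\ge K+2$, there is $c_0=c_0(K)>0$ such that

$$\int r^2d\upsilon_s\ge c_0\sum_jr_j^2s^{2j}\qquad\text{for }r=\sum_{j=0}^{K+1}r_j\lambda^j . \tag{5.2}$$

**Lemma 5.1**

There is $c_1=c_1(K,m)$ with the following property. Let $\beta_1,\beta_2$ be finitely supported positive measures on $(0,\infty)$, and let $D_j=\int\lambda^jd(\beta_1-\beta_2)$ vanish for $0\le j<\ell$. Let $s,u>0$ and $\chi=h\upsilon_s+h'\upsilon_u$, where

$$h\ge c_1\sum_{j\in J,\ j\ge\ell}|D_j|s^{-j},\qquad h'\ge c_1\sum_{j\in J,\ j<0}|D_j|u^{-j}.$$

Then there are measures $\omega_1,\omega_2$ with equal moments of all orders in $J$ such that

$$\beta_i+\chi\le\omega_i\le\beta_i+3\chi,\qquad i=1,2. \tag{5.3}$$

For $m=1$ we may take $h'=0$. ∎

**Proof**

By solving a Vandermonde system, find for each $j\in J$ a signed measure $\zeta_j$ on $\{1,\dots,2K+1\}$ whose moment of order $j$ is one and whose other moments of orders in $J$ vanish. Let $c_1$ bound the absolute values of all the masses.

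Obtain $\zeta_{j,s}$ by multiplying the nodes by $s$ and the masses by $s^{-j}$. This preserves the moments of orders in $J$. The measure

$$\zeta=\sum_{j\in J,\ j\ge\ell}D_j\zeta_{j,s}+\sum_{j\in J,\ j<0}D_j\zeta_{j,u}$$

has the moments $D_j$, $j\in J$, and $|\zeta|\le\chi$. Take $\omega_1=\beta_1+2\chi$ and $\omega_2=\beta_2+2\chi+\zeta$. ∎

The next lemma turns two such measures into a lower bound on the matrix index. We allow a sequence of criteria because we shall have to rescale $g$.

**Lemma 5.2**

Let $1\le d\le\ell$. Let $\beta_1,\beta_2$ be positive measures on $(0,\infty)$, each consisting of at least $d$ and at most $\ell$ atoms, with equal moments of orders $0,\dots,\ell-1$. Let the criteria $g=g_\nu$ satisfy (2.1) with the same $D$ and have finite positive limits at these atoms. Suppose that for some $s=s_\nu\to\infty$,

$$g(s)s^{2d-1-m-\ell}\to0,\qquad g(s)s^{2d+1-m-\ell}\to\infty, \tag{5.4}$$

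and, if $m\ge2$, that for some $u=u_\nu\to0$,

$$g(u)u^{-m}\to0. \tag{5.5}$$

Put $\rho_i(r)=\lim_\nu(E_{\beta_i}(r)/E_{\beta_i}(1))^{1/2}$. Assume that

(a) for each $i$ some $r\in\Pi_d$ has $\rho_i(r)<\varepsilon$;

(b) no $r\in\Pi_d$ has both $\rho_1(r)\le\varepsilon'$ and $\rho_2(r)\le\varepsilon'$.

Let $k_0=\max\{d-1,\lceil(m+\ell-1)/2\rceil\}$. Then for each $K$ the following holds for the criterion $g_\nu$ when $\nu$ is large. For every algorithm $\phi$ there are a vector $b$, an orthogonally invariant class $F$ and $A\in F$ with

$$k(A,\varepsilon)\le k_0,\qquad k(\phi,A,\varepsilon')>K. \tag{5.6}$$

∎

**Proof**

We may assume $K\ge k_0$. Apply Lemma 5.1 with $h=Cs^{-\ell}$ and $h'=Cu$, where $C$ is large and independent of $\nu$. For $m=1$ take $h'=0$ and omit all mention of $u$ below. We obtain $A_1,A_2$ satisfying (5.1). Let $F_i$ consist of all symmetric matrices of their size with spectrum in the support of $\omega_i$.

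(i) We show that $k(A_i,\varepsilon)\le k_0$ in the class $F_i$. Let $\tilde A\in F_i$ share the information $y_{k_0}$ with $A_i$, and let $\tilde\omega$ be its measure, with the same normalization. Then $\tilde\omega$ and $\omega_i$ have equal moments of orders $1-m,\dots,\ell$.

By (5.3) the moment of order $\ell$ is bounded. So $\tilde\omega$ has mass $O(s^{-\ell})$ on the nodes of $\upsilon_s$. For $m\ge2$ the moment of order $-1$ is bounded, so $\tilde\omega$ has mass $O(u)$ on the nodes of $\upsilon_u$. These two groups of nodes therefore contribute $o(1)$ to the moments of orders $0,\dots,\ell-1$. Since $\beta_i$ has at most $\ell$ atoms, the masses of $\tilde\omega$ at these atoms converge to those of $\beta_i$.

For a fixed $r\in\Pi_d$, the two groups contribute

$$O\big(g(s)s^{2d-1-m-\ell}\big)+O\big(g(u)u^{-m}\big)=o(1)$$

to $E_{\tilde\omega}(r)$. Hence $\operatorname{err}(\tilde A,x(r))\to\rho_i(r)$, uniformly in $\tilde A$. The vector $x(r)$ is determined by $y_{k_0}$, and the claim follows from (a).

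(ii) Suppose that for infinitely many $\nu$ some algorithm has $k(\phi,A_i,\varepsilon')\le K$ in $F_i$ for both $i$. By (5.1) it produces the same $x_K$ for both matrices. Lemma 2.1 gives one polynomial $r\in\Pi_{K+1}$, depending on $\nu$, with

$$E_{\omega_i}(r)<\varepsilon'^2E_{\omega_i}(1)=\varepsilon'^2E_{\beta_i}(1)+o(1),\qquad i=1,2 .$$

By (5.2) and (5.3), $g(s)s^{-m-1-\ell}\sum r_j^2s^{2j}$ is bounded. So (5.4) forces $r_j\to0$ for $j>d$. The values of $r$ at the atoms of $\beta_1$ are bounded, and $r(0)=1$. Hence the other coefficients are bounded. A limit point of the polynomials $r$ lies in $\Pi_d$ and contradicts (b). ∎

## 6. ADMISSIBLE CRITERIA

We show that, up to constant factors, the threshold algorithm covers every admissible criterion.

**Theorem 6.1**

For a positive nondecreasing $g$ satisfying (2.1) the following are equivalent.

(i) The criterion $g$ is admissible.

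(ii) There is $\kappa>0$ such that for every $t>0$ some integer $m\ge1$ satisfies

$$g(\lambda t)\ge\kappa\,g(t)\min(\lambda^m,\lambda^{m+1}),\qquad\forall\lambda>0. \tag{6.1}$$

(iii) There are nonnegative concave functions $\psi_1,\dots,\psi_q$ on $(0,\infty)$ such that the ratio of $g(\lambda)$ to $\sum_{m=1}^q\lambda^m\psi_m(\lambda)$ lies between two positive constants.

If these conditions fail, there is $k_0$, depending only on $g$, such that for all $\varepsilon,\varepsilon'\in(0,1)$, all $K$ and all algorithms $\phi$, (5.6) holds for some $b$, some orthogonally invariant $F$ and some $A\in F$. ∎

**Proof**

Fix an integer $q_0$ with $2^{q_0}>D$. Then $g(\lambda)\lambda^{-q_0}\to0$ as $\lambda\to\infty$.

*(ii) implies (iii).* Let $T_m$ be the set of $t$ for which (6.1) holds with exponent $m$. It is empty for $m\ge q_0$. Put

$$f_m(\lambda)=\sup_{t\in T_m}g(t)t^{-m}\min(1,\lambda/t),$$

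with $f_m=0$ if $T_m$ is empty. Then $\lambda^mf_m(\lambda)\le g(\lambda)/\kappa$ for all $\lambda$, and $\lambda^mf_m(\lambda)\ge g(\lambda)$ for $\lambda\in T_m$. The function $f_m$ is nondecreasing and $f_m(\lambda)/\lambda$ is nonincreasing. Hence the concave function

$$\psi_m(\lambda)=\inf_{t>0}f_m(t)(1+\lambda/t)$$

lies between $f_m$ and $2f_m$. This proves (iii).

*(iii) implies (i).* A nonnegative concave function on $(0,\infty)$ has the form

$$a+a'\lambda+\int\min(\lambda,t)\,d\tau(t),\qquad a,a'\ge0,\quad\tau\ge0 .$$

Replacing $\min(\lambda,t)$ by $\lambda t/(\lambda+t)$ changes it by a factor of at most two. (This device and the concave majorant above are familiar in interpolation theory; see Bergh and Löfström [76], Section 5.4.)

Thus $g$ is within constant factors of a criterion $g_0$ of Stieltjes type of order $q+1$. The errors (2.2) for $g$ and $g_0$ differ by at most a constant factor $C_0$. If $C_0\varepsilon>1$, take $x_k=0$. Otherwise run the threshold algorithm for $g_0$ with accuracy $C_0\varepsilon$. By Theorem 4.1 we obtain (2.3) with $C=\sqrt2\,C_0^2$ and $c=\lceil(q+1)/2\rceil$.

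*(i) implies (ii).* Suppose that (ii) fails. Choose $t_\nu$ for which (6.1) with $\kappa=1/\nu$ fails for every $m\ge1$. Let

$$g_\nu(\lambda)=g(t_\nu\lambda)/g(t_\nu),\qquad I_j(\nu)=\inf_{\lambda\ge1}g_\nu(\lambda)\lambda^{-j}\in[0,1].$$

Then $I_0=1$ and $I_{q_0}=0$. Pass to a subsequence on which $I_0,\dots,I_{q_0}$ converge. Let $m\ge1$ be the least index whose limit is zero.

Choose $s=s_\nu\ge1$ with $g_\nu(s)s^{-m}\to0$. Since $g_\nu(s)\ge1$, we have $s\to\infty$. Moreover,

$$g_\nu(s)s^{2-m}\ge I_{m-1}(\nu)\,s\to\infty .$$

This is (5.4) with $d=\ell=1$.

If $m\ge2$, then (6.1) with exponent $m-1$ fails at some $\lambda=u$. For large $\nu$ we must have $u<1$, because $I_{m-1}$ is bounded away from zero. Hence $g_\nu(u)<u^m/\nu$. By (2.1) this forces $u\to0$, and (5.5) holds.

Take $\beta_1=\delta_1$ and $\beta_2=\delta_z$, where $(z-1)/(z+1)>\varepsilon'$. On a further subsequence $g_\nu(z)$ converges. We have $\rho_1(r)=|r(1)|$ and $\rho_2(r)=|r(z)|$. Each of these vanishes for some $r\in\Pi_1$, while their maximum is always at least $(z-1)/(z+1)$. Lemma 5.2 gives (5.6) for $g_\nu$, with $k_0=\lceil m/2\rceil\le\lceil q_0/2\rceil$.

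Replacing $A$ by $t_\nu A$ and $x$ by $x/t_\nu$ transfers this conclusion to $g$. This proves the last assertion of the theorem. Taking $\varepsilon'=C\varepsilon<1$ and $K\ge k_0+c$, we see that $g$ is not admissible. ∎

**Corollary 6.1**

The criterion $\lambda^{2p}$, $p\ge0$, is admissible if and only if $p\ge1/2$. ∎

**Example 6.1**

The criteria $\min(\lambda,\lambda^2)$ and $\max(\lambda,\lambda^3)$ are admissible. The criterion $\min(\lambda,\lambda^3)$ is not. Indeed, in (6.1) with $t=1$, large $\lambda$ requires $m=1$ and small $\lambda$ requires $m\ge2$. Thus it is not enough that $g(\lambda)/\lambda$ be nondecreasing. ∎

## 7. THE FACTOR $\sqrt2$

If $2p$ is a positive integer, the generalized minimal residual algorithm is $(1,\lceil p\rceil)$-universal. For every other $p>1/2$, however close to a half-integer, the best constant valid for all $\varepsilon$ is $\sqrt2$.

**Theorem 7.1**

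Let $g(\lambda)=\lambda^{2p}$, where $p>1/2$ and $2p$ is not an integer. Let $\varepsilon\in(0,1]$ and $0<\varepsilon'<\varepsilon\sqrt{2-\varepsilon^2}$. For every algorithm $\phi$ and every $K$ there are $b$, an orthogonally invariant class $F$ and $A\in F$ such that

$$k(A,\varepsilon)\le\lfloor p\rfloor+2,\qquad k(\phi,A,\varepsilon')>K .$$

Hence no algorithm is $(C,c)$-universal for $\varepsilon$ with $C<\sqrt{2-\varepsilon^2}$, whatever the value of $c$. ∎

**Proof**

Write $2p=m+\theta$ with an integer $m\ge1$ and $0<\theta<1$. Then $E_\omega(r)=\int r^2\lambda^{\theta-1}d\omega$. We use Lemma 5.2 with $d=2$, $\ell=4$, $g_\nu=g$, $s=\nu$ and $u=1/\nu$. Conditions (5.4) and (5.5) hold, and $k_0=\lfloor p\rfloor+2$. It remains to find $\beta_1$ and $\beta_2$.

Choose $\xi\in(0,\varepsilon)$ with $\xi^2(2-\xi^2)>\varepsilon'^2$. Define $\beta$ by

$$\lambda^{\theta-1}\beta=\frac{1+\xi}2\,\delta_{1-\xi}+\frac{1-\xi}2\,\delta_{1+\xi}.$$

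Then $E_\beta(1)=1$. The polynomial $1-\lambda$ is orthogonal to $\lambda$ for this weight, so

$$\min_{r\in\Pi_1}E_\beta(r)=E_\beta(1-\lambda)=\xi^2. \tag{7.1}$$

Let $w=\xi^2/(1-\xi^2)$. For large $\Lambda$ put

$$\beta_1=\beta+\Lambda^{-3-\theta/2}\delta_\Lambda,\qquad\beta_2=\beta'+w\Lambda^{\theta-1}\delta_{1/\Lambda},$$

where $\beta'$ has two atoms and makes the moments of orders $0,\dots,3$ of $\beta_1$ and $\beta_2$ equal. To see that $\beta'$ exists, note that these moments of the two added atoms tend to zero as $\Lambda\to\infty$. The map from two distinct nodes and two positive masses to four moments has a nonsingular Jacobian, a scaled confluent Vandermonde matrix. So $\beta'$ exists for large $\Lambda$, and its nodes and masses tend to those of $\beta$.

The added atoms contribute $\Lambda^{\theta/2-4}r(\Lambda)^2$ to $E_{\beta_1}(r)$ and $w\,r(1/\Lambda)^2$ to $E_{\beta_2}(r)$. Thus $\rho_1(1-\lambda)\to\xi$. If $r\in\Pi_2$ vanishes at the atoms of $\beta'$, then $\rho_2(r)^2\to w/(1+w)=\xi^2$. This proves (a) for large $\Lambda$.

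Suppose that (b) fails along a sequence $\Lambda\to\infty$, for polynomials $r\in\Pi_2$. Since $E_\beta(r)$ is bounded, so are their coefficients. Since

$$\Lambda^{\theta/2-4}r(\Lambda)^2=\Lambda^{\theta/2}\big(r_2+O(1/\Lambda)\big)^2$$

is bounded, $r_2\to0$. From (7.1) we get

$$\liminf\rho_2(r)^2\ge\frac{\xi^2+w}{1+w}=\xi^2(2-\xi^2)>\varepsilon'^2,$$

a contradiction. Fix a large $\Lambda$ and apply Lemma 5.2. ∎

## 8. ALGORITHMS INDEPENDENT OF $\varepsilon$

The conjugate gradient and minimal residual algorithms serve all values of $\varepsilon$ at once. We now find the cost of this property between the half-integers.

Let $g(\lambda)=\lambda^{2p}$ and $2p=m+\theta$, with an integer $m\ge1$ and $0<\theta<1$. Fix $d\ge1$ and $k\ge d+\lfloor p\rfloor$. Let $R(M)$ be the infimum of the numbers $R$ for which some algorithm satisfies

$$\|A^p(x_k-\alpha)\|\le R\min_{x\in\mathcal K_d}\|A^p(x-\alpha)\| \tag{8.1}$$

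for all $n$, all $b$, and all symmetric $A$ with spectrum in $[1,M]$. The algorithm may depend on $M$.

**Theorem 8.1**

Under these assumptions let $\gamma=\theta(1-\theta)/(4\min(p,1))$. Then

$$R(M)\le\sqrt3\,M^\gamma\quad(M\ge1),\qquad\liminf_{M\to\infty}R(M)/M^\gamma>0 .$$

The lower limit may depend on $p$, $d$ and $k$. ∎

**Proof**

(i) We first prove the upper bound. As in Section 3 we may assume that $\mu$ has more than $d$ atoms. We use $Q$, $r_\eta$, $r^*$ and $e$ as before, for the present $d$. With $\omega=\lambda^{m-1}\mu$ put

$$H_-(r)=\int r^2\lambda^{-1}d\omega,\qquad H_+(r)=\int r^2d\omega .$$

The bounds on the spectrum and Hölder's inequality give

$$H_-\le E,\qquad H_+\le M^{1-\theta}E,\qquad E\le H_-^{1-\theta}H_+^\theta. \tag{8.2}$$

Let $V$ be the set of matrices with spectrum in $[1,M]$ and information $y_k$. On $\Pi_d$ the forms $Q$ and $H_+$ are common to all matrices of $V$, because $2d+m-1\le2k$. So is $H_-$ if $m\ge2$. If $m=1$, the forms $H_-$ of two such matrices differ on $\Pi_d$ by a constant, by (4.2) with $t=0$.

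By (8.2), $\inf_Ve\ge M^{\theta-1}\min_{\Pi_d}H_+>0$. Choose $\hat A\in V$, as a function of $y_k$, whose minimum $\hat e$ is at most $2\inf_Ve$. Let $\hat r$ be its optimal polynomial. Put $T=M^{2\gamma}$ and $\eta=T\hat e$, and produce $x_k=x(r_\eta)$. We claim that $E(r_\eta)\le3Te$ for every $A\in V$.

If $e\le\eta$, Lemma 4.2 gives $E(r_\eta)\le\eta+e\le(2T+1)e$.

Let $e>\eta$. Lemma 4.2, applied to $\hat A$, gives $Q(r_\eta)\le\eta$ and $1\le r_\eta(-t)\le\hat r(-t)$. Lemma 4.1, applied to $A$, then gives

$$E(r_\eta)\le\eta+S(\hat r)\le e+E(\hat r).$$

We have $H_+(\hat r)\le M^{1-\theta}\hat e$. For $m\ge2$ we also have $H_-(\hat r)\le\hat e$, so that

$$E(\hat r)\le M^{\theta(1-\theta)}\hat e=T^2\hat e\le Te .$$

For $m=1$, evaluating the constant difference of the two forms at $r^*$ shows that $H_-(\hat r)\le\hat e+H_-(r^*)\le2e$. Hence

$$E(\hat r)\le2M^{\theta(1-\theta)}e^{1-\theta}\hat e^{\,\theta}\le2T^{1+\theta}T^{-\theta}e=2Te .$$

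This proves the claim.

(ii) We now prove the lower bound. Set $K=k$. Constants may depend on $p$, $d$ and $k$. For large $\Lambda$ let

$$\beta_1=\delta_1+\dots+\delta_d+\Lambda^{1-2d}\delta_\Lambda .$$

Let $\beta_2$ be its $d$-point Gauss rule, and let $W$ be the monic polynomial of degree $d$ vanishing at the nodes of $\beta_2$. The moments of $\beta_1$ of orders $0,\dots,2d-1$ are bounded, and

$$\int f^2d\beta_2=\int f^2d\beta_1\ge\sum_{i=1}^df(i)^2,\qquad\deg f<d. \tag{8.3}$$

So the linear system for the coefficients of $W$ has a bounded solution. The nodes of $\beta_2$ therefore lie in a fixed interval $[1,C]$, and $1\le|W(0)|\le C^d$.

In Lemma 5.1 take $\ell=2d$. We have $D_j=O(\Lambda^{j+1-2d})$ for $j\ge2d$ and $D_j=O(1)$ for $j<0$. With a large constant $C'$ we may therefore choose

$$s=\Lambda^{(1+\theta)/(1-\theta)},\qquad u=1/\Lambda,\qquad h=C'\Lambda s^{-2d},\qquad h'=C'u,$$

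except that $h'=0$ for $m=1$. Then

$$hs^{\theta-1}=C'\Lambda^{-\theta}s^{-2d},\qquad h'u^{\theta-1}\le C'\Lambda^{-\theta}. \tag{8.4}$$

From (5.3) we get

$$E_{\omega_1}(1)=O(1),\qquad E_{\omega_2}(W/W(0))=O(\Lambda^{-\theta}). \tag{8.5}$$

For large $\Lambda$ both supports lie in $[1,(2k+1)s]$ if $m=1$, and in $[u,(2k+1)s]$ if $m\ge2$. Choose $\Lambda$ so that the ratio of the endpoints is $M$. In both cases

$$\Lambda^\theta=\big(M/(2k+1)\big)^{2\gamma}.$$

A common scaling of the matrices moves the interval to $[1,M]$ and does not affect (8.1).

Suppose that $R(M)^2=o(\Lambda^\theta)$ along a sequence $M\to\infty$. By (5.1), Lemma 2.1 and (8.5), there are polynomials $r\in\Pi_{k+1}$ with

$$E_{\omega_1}(r)=o(\Lambda^\theta),\qquad E_{\omega_2}(r)=o(1). \tag{8.6}$$

The second relation, with (5.2) and (8.4), gives $r_j=o(\Lambda^{\theta/2}s^{d-j})$. Since $\Lambda/s=\Lambda^{-2\theta/(1-\theta)}$, it follows that $r_j\Lambda^{j-d}\to0$ for $j>d$. Thus the terms of degree greater than $d$ are $o(1)$ on $[0,C]$ and $o(\Lambda^d)$ at $\Lambda$.

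Write the remaining terms as $r_dW+f$ with $\deg f<d$. Since $E_{\beta_2}(r)=o(1)$, (8.3) shows that $f\to0$. Evaluation at zero gives $r_dW(0)\to1$. Therefore $r(\Lambda)=(1+o(1))\Lambda^d/W(0)$, and

$$E_{\omega_1}(r)\ge\Lambda^{\theta-2d}r(\Lambda)^2\ge(1+o(1))\,C^{-2d}\Lambda^\theta .$$

This contradicts (8.6) and completes the proof. ∎

## 9. OPEN PROBLEMS

For noninteger $2p>1$ and a fixed $\varepsilon$, Theorems 4.1 and 7.1 place the best factor between $\sqrt{2-\varepsilon^2}$ and $\sqrt2$. We do not know its exact value.

Lemma 4.2 uses positive definiteness, since all the zeros must lie on one side of the points $-t$. For symmetric indefinite matrices one can measure the error by $\||A|^p(x-\alpha)\|$. Is a constant factor still possible for noninteger $p>1$?

Our lower bounds use eigenvalues whose effect is hard to detect from the single vector $b$. We ask whether additional products with random vectors enlarge the set of admissible criteria.

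Finally, the threshold algorithm builds a new Gauss rule at each step. It would be useful to know whether its guarantee can be met with a bounded number of stored vectors and no repeated products, and how it behaves under rounding errors.

## REFERENCES

**Amsel et al. [24]** Amsel, N., Chen, T., Greenbaum, A., Musco, C. and Musco, C., "Nearly Optimal Approximation of Matrix Functions by the Lanczos Method", NeurIPS, 2024; arXiv:2303.03358.

**Ashby, Manteuffel and Saylor [90]** Ashby, S.F., Manteuffel, T.A. and Saylor, P.E., "A Taxonomy for Conjugate Gradient Methods", SIAM J. Numer. Anal. 27, 1990, 1542-1568.

**Bergh and Löfström [76]** Bergh, J. and Löfström, J., *Interpolation Spaces: An Introduction*, Springer, 1976.

**Chen and Persson [26]** Chen, T. and Persson, D., "Optimal Near-Optimality Bounds for the Lanczos Method for Matrix Functions", arXiv:2608.07160, 2026.

**Chewi et al. [24]** Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S., "Query Lower Bounds for Log-Concave Sampling", J. ACM, 2024.

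**Chou [87]** Chou, A.W., "On the Optimality of Krylov Information", J. Complexity 3, 1987, 26-40.

**Dereziński, Epperly and Meyer [26]** Dereziński, M., Epperly, E.N. and Meyer, R.A., "The Matrix-Vector Complexity of $Ax=b$", Conference on Learning Theory, PMLR 336, 2026, 1737-1770.

**Golub and Meurant [10]** Golub, G.H. and Meurant, G., *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

**Micchelli [78]** Micchelli, C.A., "A Characterization of M. W. Wilson's Criterion for Nonnegative Expansions of Orthogonal Polynomials", Proc. Amer. Math. Soc. 71, 1978, 69-72.

**Szegő [75]** Szegő, G., *Orthogonal Polynomials*, fourth edition, American Mathematical Society, 1975.

**Traub and Woźniakowski [80]** Traub, J.F. and Woźniakowski, H., "On the Optimal Solution of Large Linear Systems", Department of Computer Science, Columbia University, January 1980, report AD-A086349. Theorem numbers refer to this report.

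**Wilson [70]** Wilson, M.W., "Nonnegative Expansions of Polynomials", Proc. Amer. Math. Soc. 24, 1970, 100-102.
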